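# Optimal Competitive Ratios for Online Budget-Constrained Continuous DR-Submodular Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal competitive ratio for online maximization of monotone, possibly non-concave, DR-submodular utilities under budget constraints. The ratio is found exactly for every range $\theta=U/L$ of value-to-weight ratios and every total curvature $\kappa$, both for one budget and for arbitrarily many budgets. A deterministic primal-dual algorithm attains it, and no randomized algorithm does better, even if the utilities are known in advance. The reciprocal of the ratio is $\ln\theta+1+\kappa+O(1/\ln\theta)$ and never exceeds $\ln\theta+2$. For several budgets, the previous bound had leading term $\frac{e}{e-1}\ln\theta$.

## 1 Introduction

Online bipartite matching [2], Adwords [3] and online knapsack [4] all ask how to spend fixed budgets on items that arrive in adversarial order. Sadeghi, Eghbali and Fazel [1] generalized their fractional versions by giving each of $n$ budgeted agents a utility with the Diminishing Returns (DR) property. In terms of $\theta$ and a curvature parameter $\alpha\in[-1,0]$, their competitive ratios are

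$$
\Big(-\alpha+\tfrac{e}{e-1}\ln\big(1+(e-1)\theta\big)\Big)^{-1}\quad(n>1),
\qquad
\big(1-\alpha+\ln\theta\big)^{-1}\quad(n=1). \tag{1}
$$

Optimal ratios are known when each utility is a sum of linear or concave functions of single items [4, 6, 7, 8]. To our knowledge, they were not known when items can substitute for one another. Our contributions are the following.

- We give an algorithm whose prices depend on the budget used and on the part of the collected value that later items could duplicate. Its guarantee is expressed by two numbers $R_1(\theta,\kappa)$ and $R_\infty(\theta,\kappa)$, defined by a piecewise linear differential equation.
  - $n=1$: The optimal ratio is exactly $1/R_1(\theta,\kappa)$. In particular, the ratio $1/(1+\ln\theta)$ of the separable case is in general unattainable.
  - $n>1$: The best ratio valid for all $n$ is exactly $1/R_\infty(\theta,\kappa)$. For every $\theta>1$ and every curvature, it is strictly larger than the first expression in (1), even with $\alpha=0$ there.
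- The matching impossibility results are unconditional. They hold for randomized algorithms that know all utilities and costs in advance.

These results use the usual gradient bounds on the whole domain, as in [5, 7, 8], whereas [1] imposes its bounds only on the budget-feasible region. Theorem 4.4 improves the $n>1$ bound strictly in the parameters of [1] as well, and is asymptotically optimal there.

### 1.1 Notation

We write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$. The coordinatewise order is $\preceq$, and $\nabla_t$ is the $t$-th partial derivative. A matrix $X\in\mathbb R^{n\times m}$ has rows $\hat x_i$ and columns $x_t$. Throughout, $R_0=e/(e-1)$. Differential relations between Lipschitz functions are meant almost everywhere.

## 2 Diminishing Returns (DR) property

**Definition 2.1.** A continuously differentiable function $B:[0,1]^m\to\mathbb R$ is *DR-submodular* if $\nabla B(x)\preceq\nabla B(y)$ whenever $x\succeq y$.

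Such a function is concave along non-negative directions [9]. We need a family of linear upper bounds that use both $x$ and the larger point $\zeta(x)$ defined by $\zeta(x)_t=1-(1-x_t)^8$.

**Lemma 2.2.** Let $B$ be monotone and DR-submodular, and let $D(x)=B(\zeta(x))-B(x)\ge0$. For all $x,y\in[0,1]^m$ and $a\in[-\frac17,1]$,

$$
B(y)\le B(x)+aD(x)+\sum_t y_t\Big((1-a)\nabla_tB(x)+a^+(1-x_t)^7\nabla_tB(\zeta(x))\Big).
$$

**Proof.** The right side is affine in $a$ on either side of $0$, so it suffices to treat $a\in\{0,1,-\frac17\}$. Put $(x\oplus y)_t=x_t+y_t-x_ty_t$. Then

$$
B(y)\le B(x\oplus y)\le B(x)+\sum_t(1-x_t)y_t\nabla_tB(x).
$$

This gives the case $a=0$. Applied at $\zeta(x)$, it gives the case $a=1$.

The function $\psi(z)=B(z\oplus y)-B(y)$ is monotone, concave along non-negative directions, and zero at $0$. Since $\zeta(x)/8\preceq x$,

$$
B(\zeta(x))-B(y)\le\psi(\zeta(x))\le8\psi(x)\le8\big(B(x)+\langle\nabla B(x),y\rangle-B(y)\big).
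$$

Rearranging gives the case $a=-\frac17$. ∎

## 3 Problem Statement

Let OPT be the value of

$$
\text{maximize }\sum_{i=1}^nH_i(\hat x_i)\quad\text{subject to}\quad x_t\in F_t\ \ \forall t\in[m],\qquad \hat c_i^T\hat x_i\le1\ \ \forall i\in[n].
$$

Each $H_i:[0,1]^m\to\mathbb R$ is monotone and DR-submodular with $H_i(0)=0$, and the costs $c_{i,t}$ are positive. Each $F_t\subseteq[0,1]^n$ is non-empty, compact, convex and down-closed.

In round $t$, the algorithm learns $c_t$, $F_t$ and the restriction of each $H_i$ to the first $t$ variables. It then fixes $x_t$ irrevocably. Its final value is ALG, and its competitive ratio is the infimum of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over inputs.

**Assumption 1.** There are known numbers $0<L_i\le U_i$ and $\kappa_i\in[0,1]$ such that, for all $x$ and $t$,

$$
L_ic_{i,t}\le\nabla_tH_i(x)\le U_ic_{i,t},\qquad \nabla_tH_i(x)\ge(1-\kappa_i)\nabla_tH_i(0).
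$$

We put $\theta_i=U_i/L_i$. For a multilinear extension, the second condition says that the total curvature [10] is at most $\kappa_i$. The choice $\kappa_i=1$ imposes no restriction on curvature.

**Remark 3.1.** Down-closedness holds in all applications in [1] but is not listed among its hypotheses. It cannot be dropped. Take unit costs and $H_i(x)=\sum_tx_t$, and for $t\le n$ let $F_t$ be the segment from $0$ to the indicator vector of $[t]$. Round $t$ pays $t$ per unit of the first budget. If the input may stop after any round, summation by parts shows that no ratio above $1/\sum_{t\le n}t^{-1}$ is possible, although $\theta=1$.

### 3.1 Reference trajectory and its dual

Fix $\theta\ge1$ and $\kappa\in[0,1]$, and let $\ell(v)=\max\{1,(1-\kappa)v\}$. Define

$$
u_0=\frac1R\quad(n=1,\ R\ge1),\qquad u_0=\ln\frac{R}{R-1}\quad(n>1,\ R\ge R_0).
$$

On $[u_0,1]$, consider

$$
\bar V'=R(\bar V-\bar B),\qquad \bar B'=\bar V-\bar B-\ell(\bar V),\qquad \bar V(u_0)=1,\quad\bar B(u_0)=0. \tag{2}
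$$

**Definition 3.2.** The value of $R$ for which $\bar V(1)=\theta$ is denoted by $R_1(\theta,\kappa)$ in the case $n=1$ and by $R_\infty(\theta,\kappa)$ in the case $n>1$.

Appendix A shows that a root exists. Our proofs apply to any root and identify it as the reciprocal of the optimal ratio, so it is unique.

System (2) describes the worst input as a function of the budget spent. An arriving item is worth $\bar V$ per unit cost on its own. To the algorithm it is worth only $\bar V-\bar B$, because it duplicates earlier purchases.

Let $\lambda(u)=\ell'(\bar V(u))\in\{0,1-\kappa\}$. The dual, or adjoint, system on $[u_0,1]$ is

$$
q'=-(Rp-q),\qquad p'=-(Rp-q)-\lambda q,\qquad p(1)=1,\quad q(1)=0. \tag{3}
$$

Put $\eta(u)=q(u)/(Rp(u)-q(u))$ on $[u_0,1]$, and $\eta(u)=\eta(u_0)$ for $u<u_0$. System (3) supplies both the weights in the algorithm and the hard input distribution.

## 4 Overlap-Adjusted Sequential Algorithm and Competitive Ratio Analysis

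### 4.1 Overlap-Adjusted Sequential Algorithm

The following definitions are made for each agent separately, using its own $\theta$, $\kappa$ and $R$. We drop the index $i$ and write $H$ for $H_i/L_i$. The agent's state consists of its current row $x$ and a scalar $S$, the accumulated surplus. Set

$$
u=c^Tx,\qquad \ell_t=\ell\Big(\frac{\nabla_tH(0)}{c_t}\Big),\qquad B(x)=H(x)-\sum_t\ell_tc_tx_t,\qquad V=RH(x)-S,
$$

$$
g_t=\frac{\nabla_tH(x)}{c_t},\qquad b_t=g_t-\ell_t,\qquad \hat b_t=\frac{(1-x_t)^7\nabla_tB(\zeta(x))}{c_t}.
$$

By Assumption 1, $B$ is monotone and DR-submodular, and

$$
1\le\ell_t\le g_t\le\theta,\qquad \ell_t\ge(1-\kappa)g_t,\qquad 0\le\hat b_t\le b_t. \tag{4}
$$

Call the agent *narrow* if $n>1$ and $R<5/3$. This can happen only when $\theta<1.15$. For a narrow agent, let

$$
a(u)=\max\Big\{0.075-0.36u,\ \tfrac23\min\{0,u-0.8\}\Big\}\in\big[-\tfrac17,\,0.075\big].
$$

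For every other agent, let $a\equiv0$. With $D$ as in Lemma 2.2, the agent's *price* and its *score* for item $t$ are

$$
\tau=V-B-a(u)D+\eta(u)\big(\ell(V)-1\big),
$$

$$
s_t=\ell_t+(1-a(u))b_t+a(u)^+\hat b_t+\eta(u)(\ell_t-1)-\tau. \tag{5}
$$

Finally, let $\tilde s_t=s_t$ if $n>1$, and $\tilde s_t=s_t-(1-\tau)^+$ if $n=1$.

> **Algorithm 1.** Input: the parameters $L_i,U_i,\kappa_i$ and an integer $K$.
>
> Initialize $X=0$ and $S_i=0$ for all $i$. In round $t$, repeat the following $K$ times and then output $x_t$.
>
> 1. Compute the scores. Let $I=\{i: s_{i,t}>0,\ u_i+c_{i,t}/K\le1\}$.
> 2. Choose $z\in F_t$, supported on $I$, to maximize $\sum_iL_ic_{i,t}s_{i,t}z_i$.
> 3. For every $i$, add $z_i/K$ to $x_{i,t}$ and add $c_{i,t}\tilde s_{i,t}z_i/K$ to $S_i$.

All evaluations involve only the first $t$ variables, and the output is feasible for every $K$. The Frank–Wolfe inner loop comes from [1]; the scores are new. For an agent with $\kappa=1$ that is not narrow, the score is simply $g_t-(V-B)$.

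### 4.2 Competitive Ratio Analysis

**Theorem 4.1.** Let $n>1$ and let Assumption 1 hold. On every input, Algorithm 1 satisfies

$$
\liminf_{K\to\infty}\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\Big(\max_{i\in[n]}R_\infty(\theta_i,\kappa_i)\Big)^{-1}.
$$

Conversely, fix any $\theta\ge1$ and $\kappa\in[0,1]$. For $n$ agents with these parameters, every randomized online algorithm has competitive ratio at most $1/R_\infty(\theta,\kappa)+O(1/n)$.

**Theorem 4.2.** Let $n=1$ and let Assumption 1 hold. On every input, Algorithm 1 satisfies

$$
\liminf_{K\to\infty}\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\frac1{R_1(\theta_1,\kappa_1)}.
$$

No randomized online algorithm has a larger competitive ratio.

**Proof.** Appendix B proves the two guarantees, and Appendix C proves the two converses. ∎

The limit in $K$ can be taken round by round, so a single deterministic online algorithm attains each ratio exactly. The converses hold even if the utilities are multilinear extensions of weighted coverage functions and only the sets $F_t$ are unknown.

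**Proposition 4.3.** Let $R$ be either $R_1(\theta,\kappa)$ or $R_\infty(\theta,\kappa)$.

1. $1+\ln\theta\le R\le2+\ln\theta$. Moreover, $R_1\le1+\ln\theta+\kappa(1-1/R_1)$.
2. $R=\ln\theta+1+\kappa+O(1/\ln\theta)$ as $\theta\to\infty$, uniformly in $\kappa$.
3. $R_\infty(\theta,\kappa)<R_0\ln(1+(e-1)\theta)$ for all $\theta>1$ and all $\kappa$.

**Proof.** See Appendix A. ∎

We next turn to the parameters of [1]. Let $H^*(w)=\inf_{y\in[0,1]^m}(\langle w,y\rangle-H(y))$.

**Theorem 4.4.** Let $n>1$. In place of Assumption 1, suppose that for known $0<L_i\le U_i$ and some $\alpha_i\le0$:

- $\nabla_tH_i(x)\ge L_ic_{i,t}$ and $H_i^*(\nabla H_i(x))\ge\alpha_iH_i(x)$ whenever $\hat c_i^Tx\le1$;
- $\nabla_tH_i(x)\le U_ic_{i,t}$ whenever $\hat c_i^Tx=1$.

Run Algorithm 1 with $R=R_\infty(\theta_i,0)$ and the scores $s_t=\tilde s_t=g_t-V$. Then

$$
\liminf_{K\to\infty}\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\Big(\max_{i\in[n]}\{-\alpha_i+R_\infty(\theta_i,0)\}\Big)^{-1}.
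$$

For $\theta_i>1$, the $i$-th term is strictly smaller than the corresponding denominator in (1). For common parameters $\theta$ and $\alpha\in[-1,0]$, no denominator valid for all $n$ is smaller by more than $O(1/\ln\theta)$.

**Proof.** See Appendix D. ∎

**Remark 4.5.** In [1], $\alpha$ is defined through $H^*$, as above, and the proofs use that form. It is also equated there with $\inf_x\langle\nabla H(x),x\rangle/H(x)-1$. The two expressions agree for concave $H$, but not in general. With the second one, the $n=1$ bound in (1) is false (Appendix D).

## 5 Numerical Values

System (2) has simple solutions at both ends of the curvature range. For $\kappa=0$, it gives $\ln\theta=R(1-u_0)$, which recovers the ratios of [4] and [6]. For $\theta>1$ and $\kappa\ge1-1/\theta$, we have $\ell(\bar V)=1$, and it gives

$$
\theta=1+\frac{R^2}{(R-1)^2}\Big(e^{(R-1)(1-u_0)}-1\Big)-\frac{R(1-u_0)}{R-1}.
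$$

The table lists reciprocals of competitive ratios computed from these formulas, so smaller is better. The last two columns describe utilities with unrestricted curvature.

| Case | $\theta$ | (1), $\alpha=0$ | Optimal, $\kappa=0$ | (1), $\alpha=1/\theta-1$ | Optimal, $\kappa=1$ |
|---|---|---|---|---|---|
| $n>1$ | 10 | 4.59 | 3.48 | 5.49 | 3.69 |
| $n>1$ | 100 | 8.15 | 5.70 | 9.14 | 6.18 |
| $n=1$ | 10 | 3.30 | 3.30 | 4.20 | 3.53 |
| $n=1$ | 100 | 5.61 | 5.61 | 6.60 | 6.10 |

## 6 Related Work

**Online knapsack with separable utilities.** Zhou, Chakrabarty and Lukose [4] found the optimal ratio $1/(1+\ln\theta)$ for one linear knapsack. Ma and Simchi-Levi [6] found the optimal ratio for many linear agents, which is $1/R_\infty(\theta,0)$ in our notation. Sun et al. [7] and Lin et al. [8] treated separable concave utilities, and [8] shows that the ratio of [6] carries over to them. Theorem 4.4 combines the price curve of [6] with the conjugate argument of [1]. Our use of $RH$ as a moving benchmark is related to the CR-Pursuit method described in [8].

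**Online submodular packing.** Maehara et al. [5] obtained the ratio $1/((1+\kappa+O(\epsilon))(1+\ln\theta))$ for one knapsack and small indivisible items. The closest work to ours is [1]. Thang and Dürr [18] give logarithmic guarantees, up to constant factors, for general packing constraints. Chan et al. [17] study a model that allows accepted items to be discarded.

**Concave allocation.** Patton [13] proved the ratio $1-1/e$ for concave DR objectives without hard budgets; see also [14]. Evaluating the objective at an enlarged allocation, which we do for narrow agents, is an idea found in [13].

**Curvature and hard instances.** Splitting off a linear part to exploit curvature follows Sviridenko, Vondrák and Ward [11]. The weights $(1-\kappa)f(\{t\})$, which are available on arrival, also appear in [12]. Our hard input begins with the triangular instance of [2, 3], which [6] extended to several price levels. Hiding an optimal solution among decoys is a familiar device in online and streaming hardness proofs [15, 16].

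## 7 Conclusion

We found the optimal competitive ratio for budgeted online DR-submodular maximization for all $\theta$ and $\kappa$, with one budget or arbitrarily many. Asymptotically, substitution between items adds exactly $\kappa$ to the reciprocal of the ratio. For a fixed $n\ge2$, our bounds determine the optimal ratio only to within $O(1/n)$.

# Appendices

## A Properties of the reference trajectory

Let $\bar g=\bar V-\bar B$ and $\bar b=\bar g-\ell(\bar V)=\bar B'$. Then

$$
\bar g'=R\bar g-\bar b,\qquad \bar b'=(1-\lambda)R\bar g-\bar b,\qquad \bar g(u_0)=1,\quad \bar b(u_0)=0. \tag{6}
$$

While $\bar g>0$, the second equation gives $\bar b\ge0$ and hence $\bar g\ge1$. So both inequalities hold throughout. Thus $\bar V$ is strictly increasing and $\bar B\ge0$.

The value $\bar V(1)$ is continuous in $R$, equals $1$ when $u_0=1$, and is at least $1+R(1-u_0)$, which tends to infinity. Hence a root of $\bar V(1)=\theta$ exists. Fix one.

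Since $\bar b\le\kappa\bar g$, we have

$$
0\le\bar B\le\kappa(\bar V-1)/R. \tag{7}
$$

Therefore $(R-\kappa)\bar V\le\bar V'\le R\bar V$. Together with $u_0\ge1/R$, this gives

$$
(R-\kappa)(1-u_0)\le\ln\theta\le R(1-u_0)\le R-1. \tag{8}
$$

For a narrow agent, $u_0>\ln2.5>0.9$, and (8) gives $\theta<\exp(\frac53(1-\ln2.5))<1.15$.

For $n>1$, put $\varphi(R)=(R-1)(1-u_0)$. Then $\varphi(R_0)=0$ and $\varphi'=1-(u_0-1/R)$. The quantity $u_0-1/R=\sum_{j\ge2}R^{-j}/j$ is positive and decreasing, and equals $1-1/R_0$ at $R_0$. Hence

$$
(R-R_0)/R_0\le\varphi(R)\le R-R_0. \tag{9}
$$

**Lemma A.1.** On $[u_0,1]$, with $\mu=q/p$:

1. $q\ge0$, $p-q\ge1$, and $p$ is non-increasing.
2. $p\bar g-q\bar b/R=p(u_0)\le\theta$.
3. $0\le\eta\le\mu\le1-1/\theta\le R-1$.
4. $-1\le\eta'\le0$.

**Proof.** We have $(p-q)'=-\lambda q$ and $q'=-R(p-q)-(R-1)q$. In reversed time, this is a linear system with non-negative coefficients, started at $(p-q,q)=(1,0)$. This proves part 1.

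By (3) and (6), the derivative of $Rp\bar g-q\bar b$ is zero. Its values at the two endpoints are $Rp(u_0)$ and $R\bar g(1)\le R\theta$. This proves part 2.

It follows that $\mu=1-(p-q)/p\le1-1/\theta\le\ln\theta\le R-1$. Hence $\eta=\mu/(R-\mu)\le\mu$, proving part 3.

Finally,

$$
\mu'=-(R-\mu)(1-\mu)+\lambda\mu^2.
$$

This is negative where $\lambda=0$. The set where $\lambda>0$, if non-empty, is an interval ending at $1$. There the equation is scalar and autonomous with $\mu'(1)=-R$, so again $\mu'<0$. Consequently,

$$
0\le-\eta'=\frac{-R\mu'}{(R-\mu)^2}\le\frac{R(1-\mu)}{R-\mu}\le1. \qquad\blacksquare
$$

**Proof of Proposition 4.3.** Part 1 follows from (8) and $(R-1)u_0\le1$.

For part 2, note that $Ru_0=1+O(1/R)$, so (8) gives the upper bound. For the lower bound, (7) yields

$$
\bar B'=\min\{\bar V-1,\kappa\bar V\}-\bar B\ge\kappa(1-1/R)(\bar V-1).
$$

Put $\gamma=\kappa(1-1/R)/R$. Then $d\bar B/d\bar V\ge\gamma(1-1/\bar V)$, so $\bar B\ge\gamma(\bar V-1-\ln\bar V)$. Therefore

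$$
R(1-u_0)=\int_1^\theta\frac{d\bar V}{\bar V-\bar B}\ge\int_1^\theta\Big(\frac1{\bar V}+\frac{\bar B}{\bar V^2}\Big)d\bar V\ge\ln\theta+\gamma(\ln\theta-2).
$$

By part 1, the last term is $\kappa-O(1/\ln\theta)$.

For part 3, let $\xi=(R-R_0)/R_0>0$. By (7), $\bar V'\ge(R-1)\bar V+1$. Integrating, and using $\varphi\ge\xi$ from (9),

$$
\theta-1\ge e^{u_0}(e^\varphi-1)\ge e^{u_0+\varphi-\xi}(e^\xi-1).
$$

Here $u_0+\varphi-\xi=R/e-(R-2)u_0$. For $R\le2$, this is at least $R_0/e>0.58$. For $R\ge2$, it is at least

$$
\frac Re-1+\frac1{R-1}\ge\frac2{\sqrt e}+\frac1e-1>0.58.
$$

Since $\ln R_0<0.46$, we get $\theta-1>R_0(e^\xi-1)$. This is equivalent to $1+(e-1)\theta>e^{R/R_0}$. ∎

## B Proof of the guarantees in Theorems 4.1 and 4.2

### B.1 The limit $K\to\infty$

Give each round one unit of time, and interpolate the iterates linearly. The scores are continuous in $(x,S)$ and grow at most linearly in $S$. By Gronwall's inequality, the trajectories are bounded and Lipschitz uniformly in $K$.

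Every sequence of values of $K$ tending to infinity therefore has a subsequence along which states and scores converge uniformly and the directions $z$ converge weak-$*$. Call an agent *full* if $u_i=1$. In round $t$, the limit satisfies, almost everywhere,

$$
\dot x_t=z\in F_t,\qquad \dot S_i=c_{i,t}\tilde s_{i,t}z_i,\qquad s_{i,t}z_i\ge0.
$$

Moreover, if $y\in F_t$ vanishes on the agents that are full at the end of the round, then

$$
\sum_iL_ic_{i,t}s_{i,t}z_i\ge\sum_iL_ic_{i,t}s_{i,t}^+y_i. \tag{10}
$$

Indeed, for large $K$ the restriction of $y$ to agents with positive score is a candidate in step 2. Each of these relations is a closed convex condition on $z$, and so passes to the limit.

For $n=1$, (10) says that an agent that is not full takes $z=\max F_t$ whenever $s_t>0$. In that case $\tilde s_t=g_t+\eta(\ell_t-1)-\max\{1,\tau\}$, which is non-negative whenever $s_t$ is. Hence $S\ge0$, and (10) holds with $\tilde s$ in place of $s$ for every $n$.

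We prove the guarantee for every trajectory with these properties. This gives the statements about $\liminf$. It also covers the online algorithm that extracts a limit separately in each round.

Fix an agent. Its state is a Lipschitz function of its spending $u$, and primes now denote derivatives in $u$. For almost every $u$, there is an item $t$ being bought. Writing $g,b,\hat b,s,\tilde s$ for its quantities, we have

$$
s\ge0,\qquad B'=b,\qquad D'=8\hat b-b,\qquad V'=Rg-\tilde s\ge Rg-s. \tag{11}
$$

All statements below concern values of $u$ that the agent reaches.

### B.2 Scores never increase

**Lemma B.1.** The price $\tau$ is non-negative and non-decreasing. For each item $t$, both $s_t$ and $\tilde s_t$ are non-increasing along the run. If $a(u)\ne0$, then $V<1$.

**Proof.** The quantities $b_t$, $\hat b_t$ and $\eta(\ell_t-1)$ are non-increasing and have non-negative coefficients in (5). It therefore suffices to control $\tau$, and the term $(1-a)b_t+a^+\hat b_t$ with $b_t,\hat b_t$ held fixed.

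*Narrow agents, $u\le0.8$.* Here $1.58<R<5/3$ and $g\le1.15$, and both $|a|$ and $\eta$ are at most $0.15$. Thus $|s-(g-\tau)|\le0.15(g-1)\le0.0225$, and

$$
0.55+\tau\le V'\le0.8+\tau.
$$

By (4) and (11), $-b\le D'\le7b$ and $0\le D\le7B\le1.05u$. In particular, $B+aD\ge0$.

While $V\le1$, we have $\tau=V-B-aD\le V$, so $V\le0.8(e^u-1)<0.99$. Hence $V<1$ on the whole interval. Using $b\le0.15$ and $aD'\le0.08$,

$$
\tau'=V'-b-aD'-a'D\ge0.32+\tau-a'D.
$$

The slope of $a$ is $-0.36$ up to a point $u_*\in(0.59,0.6)$, and $\frac23$ from $u_*$ to $0.8$.

- Before $u_*$, we have $\tau'\ge0.32+\tau$ and $\tau(0)=0$. So $\tau'\ge0.32$ and $\tau(u_*)\ge0.32(e^{0.59}-1)>0.25$. The term with $b_t,\hat b_t$ fixed grows at rate at most $0.36\cdot0.15<0.32$.
- After $u_*$, we have $a'D\le0.56$, so $\tau'\ge\tau-0.24$, which stays positive. The term with $b_t,\hat b_t$ fixed is non-increasing.

*The remaining range.* Let $u_1=0.8$ for a narrow agent and $u_1=0$ otherwise. On $[u_1,1]$ we have $a=0$. Put $W=V-B$. At $u_1$ we have $W\ge0$ and $B\le u_1$.

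By (8), $g\le e^{R-1}$. Since $\beta-R\le e^{\beta-R-1}$, it follows that

$$
(\beta-R)g\le e^{\beta-2}\qquad\text{for all real }\beta. \tag{12}
$$

By (11) and $\eta\le1$,

$$
V'\ge(R-1)g-(\ell_t-1)+\tau.
$$

Subtracting $b=g-\ell_t$ and using (12) with $\beta=2$ gives

$$
W'\ge(R-2)g+1+\tau\ge\tau\ge W.
$$

Hence $\tau\ge W\ge0$ and $V'\ge0$. Next, $\ell_t\ge(1-\kappa)g$ and (12) give

$$
\kappa V'-B'\ge\kappa(R-1)g-g+(1-\kappa)\ell_t\ge-\kappa(3-\kappa-R)g\ge-\kappa e^{1-\kappa}\ge-1.
$$

So $B\le\kappa V+1$. Together with $W\ge0$, this yields $\ell(V)-1\le W$. Finally, since $\eta'\ge-1$ and $V'\ge0$,

$$
\tau'\ge W'-(\ell(V)-1)\ge0. \qquad\blacksquare
$$

### B.3 A full agent has earned enough

**Lemma B.2.** If the agent reaches $u=1$, then $V\ge\theta$ at that point.

**Proof.** We first show that

$$
pV-qB\ge p\qquad\text{at }u=u_0. \tag{13}
$$

*Case $n=1$.* Let $\mu=\mu(u_0)$. Since $\tilde s\le g-1+\eta(\ell_t-1)$, Lemma A.1 gives, on $[0,u_0]$,

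$$
V'-\mu B'\ge R+(R-1-\eta)(\ell_t-1)+(R-1-\mu)b\ge R.
$$

As $Ru_0=1$, this proves (13).

*Case $n>1$.* Extend $p,q$ to $[0,u_0]$ by $p'=q'=-p$, and let $\sigma=R-1-q/p$. On this interval, $p-q$ is a constant that is at least $1$, and $p\le\theta e^{u_0-u}$. So $\sigma$ is non-decreasing. By (8), (9) and $e^{-\varphi}\ge1-\varphi$,

$$
\sigma(u)\ge R-2+e^{u-1-\varphi(R)}\ge R_0-2+e^{u-1}+(1-e^{u-1})(R-R_0).
$$

Two consequences follow. First, $\sigma(u)\ge-0.051+0.36u$. Second, if $R\ge5/3$, then $\sigma\ge\sigma(0)\ge-0.051+0.63\cdot0.084>0$.

We need a Lipschitz function $A\ge0$ with $A(u_0)=0$ and

$$
A'-A-a\ge0,\qquad \sigma+a-A\ge0,\qquad \sigma+a-a^++7A\ge0. \tag{14}
$$

If the agent is not narrow, $A=0$ works. For a narrow agent, take

$$
A(u)=\big(0.285+0.36u-0.277e^u\big)^+.
$$

The expression in parentheses is concave, equals $0.008$ at $0$, and increases on $[0,0.26]$. Its maximum is below $0.02$, and it is negative at $0.59$. We check the three conditions in (14).

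- Where $A>0$, we have $A'-A=0.075-0.36u=a$. Where $A=0$, we have $a\le0$.
- Since $a\ge0.075-0.36u$, we have $\sigma+a-A\ge-0.051+0.075-0.02>0$.
- If $a\le0$, the third condition follows from the second. If $a>0$, then $u<0.21$, so $7A\ge0.056>-\sigma$.

Let $J=pV-qB+pAD$. By (5) and (11),

$$
V'=(R-1)g+ab-a^+\hat b-\eta(\ell_t-1)+\tau.
$$

Using $\tau\ge V-B-aD$ and $g=1+(\ell_t-1)+b$, we obtain

$$
\frac{J'}p\ge R-1+(R-1-\eta)(\ell_t-1)+\Big[(\sigma+a-A)b+(8A-a^+)\hat b\Big]+(A'-A-a)D.
$$

The bracket is affine in $\hat b\in[0,b]$, and by (14) it is non-negative at both endpoints. Hence $J'\ge(R-1)p$, and

$$
J(u_0)\ge(R-1)(e^{u_0}-1)p(u_0)=p(u_0).
$$

This proves (13).

*From $u_0$ to $1$.* Here $a=0$, and the definition of $\eta$ gives

$$
(Rp-q)s=(Rp-q)(g-V+B)+q(\ell_t-\ell(V)).
$$

By (3) and (11),

$$
\begin{aligned}
(pV-qB)'&\ge(Rp-q)(g-V+B)+q\ell_t-\lambda qV-ps\\
&=p(R-1-\mu)s+q\big(\ell(V)-\lambda V\big)\\
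&\ge q\big(\ell(\bar V)-\lambda\bar V\big)=(p\bar V-q\bar B)'.
\end{aligned}
$$

The last inequality uses $s\ge0$, $\mu\le R-1$, and the fact that $\lambda$ is a subgradient of the convex function $\ell$ at $\bar V$. Integrating from (13) gives $V(1)\ge\bar V(1)=\theta$. ∎

### B.4 Comparison with the optimum

**Lemma B.3.** At the agent's final state, every $y\in[0,1]^m$ with $c^Ty\le1$ satisfies

$$
H(y)\le V+\sum_tc_ty_ts_t^+.
$$

If the agent is full, then $H(y)\le V$.

**Proof.** The last claim follows from $H(y)\le\theta$ and Lemma B.2.

Suppose $\ell(V)=1$. Lemma 2.2 and $\tau\ge0$ give

$$
H(y)\le B+aD+\sum_tc_ty_t(s_t+\tau)\le V+\sum_tc_ty_ts_t^+.
$$

Otherwise $\ell(V)=(1-\kappa)V>1$, and $a=0$ by Lemma B.1. We have the two bounds

$$
H(y)\le B+\sum_tc_ty_tg_t,\qquad (1-\kappa)H(y)\le\sum_tc_ty_t\ell_t.
$$

The first follows from Lemma 2.2, and the second from $H(y)\le\langle\nabla H(0),y\rangle$. Add $\eta$ times the second to the first:

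$$
\big(1+\eta(1-\kappa)\big)H(y)\le B+\sum_tc_ty_t(s_t+\tau+\eta)\le\big(1+\eta(1-\kappa)\big)V+\sum_tc_ty_ts_t^+.
$$

Divide by $1+\eta(1-\kappa)\ge1$. ∎

Suppose first that $n=1$, the agent is not full, and its final price is below $1$. Then all scores were always positive, so every item was taken completely and $\mathrm{ALG}=\mathrm{OPT}$.

In every other case, the final scores of agents that are not full satisfy $\tilde s=s$. Let $Y$ be an optimal solution. Apply (10), with $\tilde s$, to $y_t$ restricted to the agents that never become full. Integrating and using Lemma B.1 gives, in terms of final scores,

$$
\sum_iL_iS_i\ge\sum_{i\text{ not full}}L_i\sum_tc_{i,t}y_{i,t}s_{i,t}^+. \tag{15}
$$

Write $R^{(i)}$ for agent $i$'s value of $R$. Lemma B.3 now yields

$$
\mathrm{OPT}\le\sum_iL_i(V_i+S_i)=\sum_iR^{(i)}H_i(\hat x_i)\le\Big(\max_iR^{(i)}\Big)\mathrm{ALG}. \qquad\blacksquare
$$

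## C Proof of the converses in Theorems 4.1 and 4.2

Take $L=1$ and $U=\theta$. We fix the utilities and costs and choose the sets $F_t$ at random. By conditioning on the algorithm's random bits, it suffices to bound $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$ for deterministic algorithms. Constants in $O(\cdot)$ depend only on $\theta$ and $\kappa$.

### C.1 A random stopping level

Let $w=\bar V-\ell(\bar V)$ on $[u_0,1]$. It is non-decreasing and Lipschitz, with $w(u_0)=0$. Since $\bar B'=w-\bar B=\bar b$,

$$
\bar B(r)=\int_{u_0}^r(1-e^{\xi-r})w'(\xi)\,d\xi,\qquad \bar b(r)=\int_{u_0}^re^{\xi-r}w'(\xi)\,d\xi. \tag{16}
$$

Let $T\in[u_0,1]$ be random with $\Pr(T\ge r)=p(r)/p(u_0)$, and let $M=\mathbb E\bar V(T)$. For a non-negative measure $\nu$ on $[u_0,1]$, define

$$
\Phi_T(\nu)=\int_{[u_0,T]}\ell(\bar V)\,d\nu+\int_{u_0}^T\big(1-e^{-\nu([\xi,T])}\big)w'(\xi)\,d\xi.
$$

**Lemma C.1.** If $\nu$ is fixed and has mass at most $1$, then $\mathbb E\Phi_T(\nu)\le u_0+(M-1)/R$.

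**Proof.** Let $\bar\nu$ be Lebesgue measure on $[u_0,1]$ plus an atom of mass $u_0$ at $u_0$. It has mass $1$. By (16),

$$
\Phi_T(\bar\nu)=u_0+\int_{u_0}^T\bar g=u_0+\frac{\bar V(T)-1}R.
$$

Concavity of $1-e^{-x}$, Fubini's theorem and (16) give

$$
\Phi_T(\nu)-\Phi_T(\bar\nu)\le\int\mathbf 1_{\{T\ge r\}}\Big(\ell(\bar V(r))+e^{r-T}\bar b(r)\Big)\,d(\nu-\bar\nu)(r). \tag{17}
$$

By (3), $q(r)=R\int_r^1e^{r-\xi}p(\xi)\,d\xi$. Hence

$$
\mathbb E\big[\mathbf 1_{\{T\ge r\}}e^{r-T}\big]=\Pr(T\ge r)-\int_r^1e^{r-\xi}\Pr(T\ge\xi)\,d\xi=\frac{p(r)-q(r)/R}{p(u_0)}.
$$

The integrand in (17) therefore has expectation $(p\bar g-q\bar b/R)/p(u_0)$, which equals $1$ by Lemma A.1. So the right side of (17) has non-positive expectation. ∎

### C.2 One agent

**The utility.** Fix a large integer $h$, and let $r_j=u_0+j(1-u_0)/h$ for $j=0,\dots,h$. For each $j$, take a complete $h$-ary tree of depth $h^2$. Every non-root node $\omega$ is an item of cost $h^{-2}$.

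To define the utility, give each node at depth $d\ge1$ an independent coin with success probability $1/(h^2+h-d+1)$. Let $\mathcal E_\omega$ be the event that the coin of $\omega$ succeeds and the coins of all its non-root proper ancestors fail. A telescoping product gives $\Pr(\mathcal E_\omega)=1/(h^2+h)$. The events along any root-to-leaf path are disjoint.

Let $X_j$ be the cost that $x$ spends in tree $j$, and put

$$
Q_j(x)=\mathbb E\prod_{\omega\in\text{tree }j}\big(1-x_\omega\mathbf 1_{\mathcal E_\omega}\big),
$$

$$
H(x)=\sum_{j=0}^h\ell(\bar V(r_j))X_j+\sum_{j=1}^h\big(w(r_j)-w(r_{j-1})\big)\Big(1-\prod_{k\ge j}Q_k(x)\Big). \tag{18}
$$

This is the multilinear extension of a weighted coverage function, so it is monotone and DR-submodular. For an item of tree $j$, the partial derivative divided by the cost always lies in $[\ell(\bar V(r_j)),\bar V(r_j)]$. Thus Assumption 1 holds.

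**The input.** Order the items by tree, and within a tree by depth. In each tree, choose a uniformly random root-to-leaf path, independently of the other paths and of $T$. An item in tree $j$ is *offered* if $r_j\le T$ and its parent lies on the chosen path. Its set $F_t$ is $[0,1]$ if it is offered and $\{0\}$ otherwise.

The path in the last offered tree costs $1$, and its events have total probability $h/(h+1)$. Hence

$$
\mathbb E[\mathrm{OPT}]\ge M-O(1/h).
$$

**The algorithm's value.** Consider the run with $T=1$ and the same paths. The actual run agrees with it on the trees with $r_j\le T$ and buys nothing afterwards.

When the algorithm decides on a group of offered siblings, the next path node is still uniform among them. So its expected spending on path nodes is at most $1/h$. Deleting these purchases loses at most $\theta/h$ in expectation.

Fix the paths, and let $x$ be the remaining purchases. All ancestors of an offered node lie on the path. Conditional on the path's coins, the events of offered nodes off the path are therefore independent, with probabilities $\pi_\omega\le1/(h+1)$. Also $\mathbb E\pi_\omega=1/(h^2+h)$.

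For $0\le z\le1/(h+1)$, we have $1-z\ge e^{-(1+1/h)z}$. With Jensen's inequality, this gives

$$
Q_j(x)=\mathbb E\prod_\omega(1-x_\omega\pi_\omega)\ge\exp\Big(-\frac{1+1/h}{h^2+h}\sum_\omega x_\omega\Big)=e^{-X_j}.
$$

Let $\nu$ put mass $X_j$ at $r_j$, where $X_j$ is the off-path spending in the run with $T=1$. This measure has mass at most $1$ and is independent of $T$. By (18), the off-path purchases of the actual run are worth at most $\Phi_T(\nu)$. Lemma C.1 yields

$$
\mathbb E[\mathrm{ALG}]\le u_0+\frac{M-1}R+\frac\theta h. \tag{19}
$$

For $R=R_1$ we have $u_0=1/R$, so the right side is $M/R+\theta/h$. Letting $h\to\infty$ proves the converse in Theorem 4.2. ∎

### C.3 Many agents

Now let $R=R_\infty$, $\rho=1-1/R=e^{-u_0}$ and $n'=\lceil\rho n\rceil$.

The input starts with $n-n'$ rounds. In each, one divisible item of cost and value $1$ may be shared among the remaining agents. Then a uniformly random remaining agent leaves and is never offered anything again.

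Afterwards, each of the $n'$ survivors receives a private copy of the input of Section C.2. The copies have independent paths and a common $T$, and they are interleaved in order of the tree index $j$.

The utilities can be fixed in advance. Every agent has its own copy of the trees, which is offered only if the agent survives. Its utility is (18) on that copy plus the sum of all its other variables, each of which has cost $1$.

When $k$ agents remain, each survives with probability $n'/k$, whatever the algorithm does. The agents who leave therefore collect expected total value at most

$$
\sum_{k=n'+1}^n\Big(1-\frac{n'}k\Big)=n(1-\rho-\rho u_0)+O(1).
$$

For a survivor, add its first-stage spending to $\nu$ as an atom at $u_0$. The mass stays at most $1$, and $\Phi_T(\nu)$ increases by exactly the first-stage value. Thus (19) bounds the survivor's entire expected value. Summing, and using $1-\rho=1/R$,

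$$
\mathbb E[\mathrm{ALG}]\le\frac nR\big(1+\rho(M-1)\big)+O(1+n/h).
$$

Offline, give each first-stage item to the agent who leaves just after it, and give each survivor its last offered path. This shows

$$
\mathbb E[\mathrm{OPT}]\ge n\big(1+\rho(M-1)\big)-O(1+n/h).
$$

Taking $h=n$ proves the converse in Theorem 4.1. ∎

## D Proofs of Theorem 4.4 and Remark 4.5

**Proof of Theorem 4.4.** Section B.1 applies unchanged. While the agent buys, $g\ge\max\{1,V\}$ and $V'=(R-1)g+V$. So $V$ is non-negative and increasing, and all scores are non-increasing.

From $V'\ge R-1+V$ we get $V(u_0)\ge1$. From $V'\ge RV$ we then get $V(1)\ge e^{R(1-u_0)}=\theta$. Hence all final scores of a full agent are non-positive.

For any feasible row $y$, the hypothesis on $H^*$ gives, at the final state,

$$
H(y)\le-\alpha H(x)+\langle\nabla H(x),y\rangle\le-\alpha H(x)+V+\sum_tc_ty_ts_t^+.
$$

Summing over agents and using (15) yields $\mathrm{OPT}\le\sum_i(R_\infty(\theta_i,0)-\alpha_i)H_i(\hat x_i)$.

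The strict improvement is Proposition 4.3(3). For optimality, note that under Assumption 1 we have $B\le\kappa H$. Lemma 2.2 with $a=0$ then gives $H^*(\nabla H(x))\ge-\kappa H(x)$. So the instances of Appendix C with $\kappa=-\alpha$ satisfy the hypotheses, and Proposition 4.3(2) finishes the proof. ∎

**Proof of Remark 4.5.** Take unit costs, $v_t=\theta^{(t-1)/(m-1)}$ and

$$
H(x)=\sum_tx_t+\sum_{t\ge2}(v_t-v_{t-1})\Big(1-\prod_{k\ge t}(1-x_k)\Big).
$$

Let $F_t=[0,1]$ until the adversary stops, and $F_t=\{0\}$ afterwards. Here $L=1$ and $U=\theta$, also in the sense of [1].

Let $f(x)=1-\prod_{k\ge t}(1-x_k)$, and let $N$ be a sum of independent Bernoulli variables with means $x_k$, $k\ge t$. For feasible $x$, we have $\mathbb EN\le1$, and so $f(x)\ge\mathbb EN/R_0$. Therefore

$$
\langle\nabla f(x),x\rangle=\Pr(N=1)\ge2f(x)-\mathbb EN\ge(2-R_0)f(x).
$$

The second expression for $\alpha$ is thus at least $1-R_0>-0.59$. With it, (1) would give a deterministic algorithm of ratio $1/R$, where $R=1.59+\ln\theta$.

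Let $P_t$ and $u_t$ be that algorithm's value and spending after round $t$, and let $\beta=R\theta^{1/(m-1)}$. We must have $P_t\ge v_t/R$ for all $t$. In particular, $P_1=u_1\ge1/\beta$. For $t\ge2$,

$$
P_t-P_{t-1}=x_t(v_t-P_{t-1}+u_{t-1})\le x_t\big((\beta-1)P_{t-1}+u_{t-1}\big).
$$

So $Z_t=(\beta-1)P_t+u_t+1/(\beta-1)$ satisfies $Z_t\le Z_{t-1}e^{(\beta-1)x_t}$. Hence

$$
\frac{\beta-1}\beta\,\theta\le Z_m\le\Big(\beta u_1+\frac1{\beta-1}\Big)e^{(\beta-1)(1-u_1)}\le\frac\beta{\beta-1}e^{(\beta-1)^2/\beta}.
$$

The last step holds because the preceding expression is non-increasing in $u_1$ for $u_1\ge1/\beta$. Letting $m\to\infty$ gives $\ln\theta\le R-2+O(1/R)$, a contradiction for large $\theta$. ∎
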